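\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\nn}{\boldsymbol{n}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\zz}{\boldsymbol{\zeta}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}\hspace{2mm}}

\begin{document}
\title{A Short Proof of the FedVote Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedVote trains a binary neural network by letting clients vote on stochastically rounded weights.
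Yue, Jin, Wong, and Dai bounded its average squared gradient norm for learning rates of order $K^{-1/2}$, where $K$ is the number of rounds.
Their proof uses five auxiliary lemmas.
We prove the same inequality in a few lines, with the same coefficients and without its gradient dissimilarity term.
The constant hidden in our learning rate depends on the problem and on the number of clients.
We show by example that this is unavoidable: with an absolute constant, the inequality is false.
We then give a one-page descent argument, with no auxiliary lemmas, for a corrected bound that holds uniformly in the number of clients.
It accounts for clipping and for a bias caused by gradient noise, and neither correction can be removed.
\end{abstract}

\section{Introduction}

In federated learning, clients train a shared model by exchanging parameters with a server~\cite{mcmahan}.
FedVote, proposed by Yue et al.~\cite{yue}, reduces each upload to one bit per weight.
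A client runs stochastic gradient descent (SGD) on latent weights, maps them into $(-1,1)$, and rounds the result at random.
The server averages these votes and clips the average.

The main theorem of~\cite{yue} bounds the average squared gradient norm along this process.
Its proof compares the local and global gradients coordinate by coordinate, separates the coordinates by sign, and controls the local drift through nested sums.
It also ignores clipping, and it treats the gradient noise as centered after multiplication by a matrix that depends on that noise.
This paper makes three contributions.

\begin{enumerate}
\item We prove the inequality of~\cite{yue} for the algorithm with clipping, under the stated learning rate rule with a constant independent of $K$ (Theorem~\ref{thm:main}). The proof is short because the quantization term alone dominates the left side when the learning rate is small.
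\item We prove a bound that remains informative for arbitrarily many clients (Theorem~\ref{thm:uniform}). The idea is to keep the gradient fixed at its value at the start of the round. The main part of the update then has the correct sign in every coordinate, so no separation by sign is needed.
\item We show that the inequality of~\cite{yue} fails if the hidden constant is required to be absolute, and that both corrections in Theorem~\ref{thm:uniform} are necessary (Proposition~\ref{prop:counter}).
\end{enumerate}

\section{Related Work}

The closest work is~\cite{yue}, and we know of no other proof of its theorem.
We take from it the diagonal mean value matrices that relate latent and normalized weights, and the formula for the rounding variance. Both are rederived below.
Telescoping the smoothness inequality is the standard approach to nonconvex SGD~\cite{ghadimi}, and Wang and Joshi~\cite{wang} applied it to periodic averaging.
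Measuring local drift from the start of a round follows Karimireddy et al.~\cite{scaffold}.
The division of an update into gradient, bias, and centered noise follows Ajalloeian and Stich~\cite{biased}, who showed that bias produces an error floor.

Several studies explain why averaging does not remove every error.
Woodworth et al.~\cite{woodworth} and Glasgow et al.~\cite{glasgow} used a change in the curvature of the objective to show that local SGD is biased even with infinitely many clients.
Our noisy counterexamples adapt this idea by placing the curvature in the normalization function.
Li et al.~\cite{li} showed that small learning rates do not make SGD with stochastic rounding concentrate at minimizers.
Jiang et al.~\cite{jiang} recently exhibited a gradient floor for majority voting on gradient signs.
There the bias comes from the majority operation, whereas ours arises before the vote.

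\section{Preliminaries}

Scalar functions act on vectors entrywise, and $\|\cdot\|_2$ is the Euclidean norm.
There are $M$ clients, $K$ rounds, $\tau$ local steps per round, and a learning rate $\eta>0$.
As in the analysis of~\cite{yue}, the data are i.i.d., in the sense that every client samples unbiased gradients of the same objective $f:(-1,1)^d\to\mathbb{R}$.

Let $\varphi:\mathbb{R}\to(-1,1)$ be a differentiable, invertible normalization function.
We write $\x^{(k)}$ for the global normalized weight, called $\widetilde{\w}^{(k)}$ in~\cite{yue}, and fix $\x^{(0)}$.
In round $k$, client $m$ starts from $\h_m^{(k,0)}=\varphi^{-1}(\x^{(k)})$ and performs
\begin{equation}\label{eq:local}
\h_m^{(k,t+1)}=\h_m^{(k,t)}-\eta\Big[D_m^{(k,t)}\nabla f(\x_m^{(k,t)})+\eps_m^{(k,t)}\Big],\qquad 0\le t<\tau .
\end{equation}
Here $\x_m^{(k,t)}=\varphi(\h_m^{(k,t)})$, the matrix $D_m^{(k,t)}=\operatorname{diag}\varphi'(\h_m^{(k,t)})$ comes from the chain rule, and $\eps_m^{(k,t)}$ is the minibatch noise.
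The client then draws a vote $\w_m^{(k)}\in\{-1,1\}^d$ with conditional mean $\x_m^{(k,\tau)}$.
Its rounding error is $\zz_m^{(k)}=\x_m^{(k,\tau)}-\w_m^{(k)}$.
The server sets
\begin{equation}
\bar\w^{(k)}=\frac1M\sum_{m=1}^M\w_m^{(k)},\qquad \x^{(k+1)}=\operatorname{clip}(\bar\w^{(k)}),
\end{equation}
where $\operatorname{clip}$ projects each entry onto a fixed compact subinterval of $(-1,1)$.
Some such step is needed, since a unanimous vote lies outside the range of $\varphi$.

Every minibatch and every rounding uses fresh randomness.
Thus each $\eps_m^{(k,t)}$ and each $\zz_m^{(k)}$ has mean zero given all earlier draws, and these vectors are pairwise orthogonal in $L^2$.

\section{Analysis of Algorithm}

\subsection{Assumptions}

We use the five assumptions of~\cite{yue}.

\begin{Assumption}\label{a:lower}
The objective has a finite minimum $f^*$. We put $\Delta=f(\x^{(0)})-f^*$.
\end{Assumption}
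\begin{Assumption}
The gradient $\nabla f$ is $L$-Lipschitz on $(-1,1)^d$, with $L>0$.
\end{Assumption}
\begin{Assumption}\label{a:phi}
The function $\varphi$ is strictly increasing, and $0<c_1\le\varphi'\le c_2$ on a fixed interval $J$ containing all coordinates of the latent iterates.
\end{Assumption}
\begin{Assumption}
For all $k,t,m$, we have $\E\|\eps_m^{(k,t)}\|_2^2\le\sigma_\varepsilon^2$.
\end{Assumption}
\begin{Assumption}\label{a:quant}
For all $k,m$, we have $\E\|\zz_m^{(k)}\|_2^2\le\sigma_k^2$. We put $\bar\sigma^2=\frac1K\sum_{k=0}^{K-1}\sigma_k^2$.
\end{Assumption}

Assumption~\ref{a:phi} is phrased in~\cite{yue} at the iterates, but is applied there between them through the mean value theorem.
We have stated it in the form in which it is used.
Appendix~\ref{app:main} also covers the literal form for Theorem~\ref{thm:main}.
Since $\nabla f$ is bounded, $f$ extends continuously to $[-1,1]^d$, and we use this extension at $\bar\w^{(k)}$.

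\subsection{Convergence Analysis}

Define
\begin{align}
S&=\frac1K\sum_{k=0}^{K-1}c_1^2\,\E\|\nabla f(\x^{(k)})\|_2^2,\\
B&=\frac{2\Delta}{\eta\tau K}
+c_2^2L\eta\left[\frac1M+\frac{c_1^2L\eta(\tau-1)}2\right]\sigma_\varepsilon^2
+\frac{L\bar\sigma^2}{\eta\tau M},\\
R&=\frac{2(c_2^2-c_1^2)}{\tau MK}\sum_{k,m,t,i}
\E\Big[\max\big\{0,\,-\partial_if(\x^{(k)})\,\partial_if(\x_m^{(k,t)})\big\}\Big],
\end{align}
where the last sum runs over $0\le k<K$, $1\le m\le M$, $0\le t<\tau$, and $1\le i\le d$.
The term $R\ge0$ is the gradient dissimilarity term of~\cite{yue}: because $\varphi'>0$, the sign conditions on latent gradients used there select exactly the negative products above.
Theorem~1 of~\cite{yue} asserts that
\begin{equation}\label{eq:source}
S\le B+R\qquad\text{for}\qquad
\eta=O\!\left(\Big(\frac{c_1}{c_2}\Big)^2\frac1{L\tau\sqrt K}\right).
\end{equation}
We prove it as follows; see Appendix~\ref{app:main}.

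\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{a:lower} to~\ref{a:quant}, there is an $\eta_0>0$, independent of $K$, such that
\[
S\le B\le B+R\qquad\text{for all }K\ge1\text{ and }\eta\le\eta_0 .
\]
In particular, let $\eta\le\gamma\,(c_1/c_2)^2/(L\tau\sqrt K)$.
The inequality in~\eqref{eq:source} holds for every $K$ if $\gamma$ is small enough, and for every $\gamma$ once $K$ is large enough.
\end{Theorem}

\begin{Remark}
The threshold $\eta_0$ is explicit and proportional to $1/M$.
The proof also shows a weakness of~\eqref{eq:source}: for fixed $M$, its right side grows at least like $\sqrt K$.
To obtain a small right side, one must let $M$ grow.
For instance, $\sigma_k^2=d$, $M\ge K$, and $\eta=\Theta(K^{-1/2})$ give $B=O(K^{-1/2})$.
The next theorem covers this regime.
\end{Remark}

Define the noise bias level and the total cost of clipping by
\begin{equation}
\beta=\Big(\frac{c_2}{c_1}-1\Big)\frac{\sigma_\varepsilon}{\sqrt\tau},\qquad
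\Gamma=\max\Big\{0,\ \sum_{k=0}^{K-1}\E\big[f(\x^{(k+1)})-f(\bar\w^{(k)})\big]\Big\}.
\end{equation}

\begin{Theorem}\label{thm:uniform}
Under Assumptions~\ref{a:lower} to~\ref{a:quant}, let $\eta\le c_1^2/(3600\,c_2^4L\tau)$. Then, for all $M$ and $K$,
\begin{equation}\label{eq:uniform}
S\le\max\Big\{B+\frac{2\Gamma}{\eta\tau K},\ 3600\,\beta^2\Big\}.
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:uniform}. We have not optimized the number $3600$.
For $\eta=\gamma\,(c_1/c_2)^2/(L\tau\sqrt K)$, the hypothesis is just $\sqrt K\ge3600\,\gamma c_2^2$.

\begin{Remark}
The analysis in~\cite{yue} identifies $\x^{(k+1)}$ with $\bar\w^{(k)}$, which sets $\Gamma=0$.
The same value results whenever clipping does not increase $f$.
In this case, Theorem~\ref{thm:uniform} gives $S\le B$ as soon as $B\ge3600\beta^2$.
This condition holds for every $M$ if $c_1=c_2$ or $\sigma_\varepsilon=0$.
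Otherwise it holds for small $\eta$ by~\eqref{eq:Blower} below.
For $\Gamma=0$, we thus have a second proof of Theorem~\ref{thm:main}, with a threshold that does not involve the size of $\nabla f$.
\end{Remark}

\begin{Remark}
The proof of Theorem~\ref{thm:uniform} also applies on $\mathbb{R}^d$ with $\varphi(h)=h$ and without rounding or clipping.
Then $\beta=\Gamma=\bar\sigma=0$, and~\eqref{eq:uniform} is a local SGD bound of the form found in~\cite{wang}.
\end{Remark}

\subsection{Necessity of the Restrictions}

The following examples are constructed in Appendix~\ref{app:counter}.
They are not needed for either theorem.

\begin{Proposition}\label{prop:counter}
Let $\eta\le1/16$ and $K\ge1$.
There are instances of each type below that have $d=\tau=L=1$ and $R=0$, satisfy Assumptions~\ref{a:lower} to~\ref{a:quant} for every $M$, and obey
\begin{equation}\label{eq:ratio}
\liminf_{M\to\infty}S/B\ge c_1^2\eta K ,
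\end{equation}
with $c_1,c_2$ independent of $\eta$, $K$, and $M$.
\begin{enumerate}
\item[(a)] $\varphi=\tanh$ and $\sigma_\varepsilon=0$. This instance does not depend on $\eta$ or $K$.
\item[(b)] $\varphi=\tanh$ and $\Gamma=0$.
\item[(c)] $c_1=1$, $c_2$ is any prescribed number in $(1,2]$, $\Gamma=0$, and $\lim_{M\to\infty}S\ge\beta^2/100$.
\end{enumerate}
\end{Proposition}

\begin{Remark}
Fix any $\gamma>0$ and take $\eta=\gamma\,(c_1/c_2)^2/\sqrt K$.
The right side of~\eqref{eq:ratio} tends to infinity with $K$, so $S>B+R$ for large $K$ and then large $M$.
By (a), the hidden constant in~\eqref{eq:source} must depend on $M$, and $\Gamma$ cannot be deleted from~\eqref{eq:uniform}.
By (b), the term $3600\beta^2$ cannot be deleted either.
By (c), that term has the correct order when $\tau=1$ and $c_2\le2c_1$.
Examples (b) and (c) exploit the step in the proof of~\cite[Lemma~8]{yue} that discards the product of the mean value matrix and the gradient noise.
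This product need not have mean zero.
\end{Remark}

\section{Conclusion}

The FedVote inequality holds with its original coefficients, and without the dissimilarity term, for all sufficiently small learning rates.
It does not hold uniformly in the number of clients.
Fixing the gradient at the start of each round gives a short proof of a uniform bound, whose only additions are the cost of clipping and a noise floor.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $|\varphi|<1$ and $\varphi'\ge c_1$ on $J$, the interval $J$ has length at most $2/c_1$.
Hence $\rho=1-\sup_J\varphi^2>0$.
A $\pm1$ variable with mean $x$ has variance $1-x^2$, so $\sigma_k^2\ge d\rho$ for every $k$.
All terms of $B$ are nonnegative, and therefore
\begin{equation}\label{eq:Blower}
B\ge\frac{Ld\rho}{\eta\tau M}.
\end{equation}
By smoothness, $\|\nabla f\|_2\le H=\|\nabla f(\mathbf 0)\|_2+L\sqrt d$ on the cube.
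Thus $S\le c_1^2H^2\le B$ whenever $\eta\le\eta_0=Ld\rho/(c_1^2H^2\tau M)$.
\end{proof}

If Assumption~\ref{a:phi} is imposed only at the iterates, the lower bound on $\sigma_k^2$ can be obtained as follows.
Clipping keeps the coordinates of all $\h_m^{(k,0)}$ in a fixed interval $[-a,a]$.
By~\eqref{eq:local}, the latent displacement over a round has $L^2$ norm at most $\eta\tau(c_2H+\sigma_\varepsilon)$, which is at most $1/2$ for small $\eta$.
By Markov's inequality, the displacement is then at most $1$ with probability at least $3/4$.
So the proof applies with $\rho=\frac34\big(1-\max_{|h|\le a+1}\varphi(h)^2\big)$.

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\begin{proof}
Replace $\h,\varphi(\cdot),\eta,\sigma_\varepsilon$ by $c_1\h,\varphi(\cdot/c_1),c_1^2\eta,\sigma_\varepsilon/c_1$.
This preserves the normalized weights and the hypothesis, turns $(c_1,c_2)$ into $(1,c_2/c_1)$, and divides both sides of~\eqref{eq:uniform} by $c_1^2$.
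We may therefore assume $c_1=1$. Put
\[
\kappa=c_2,\quad \alpha=\eta\tau,\quad \theta=\tfrac1{60},\quad
\delta=\kappa L\eta\sigma_\varepsilon\sqrt{\tau-1},\quad
V=\frac{L(\eta^2\tau\sigma_\varepsilon^2+\bar\sigma^2)}{\alpha M}.
\]
The hypothesis reads $\kappa^4L\alpha\le\theta^2$.

Choose the round $k$ and the client $m$ uniformly at random, independently of each other and of the algorithm, and drop these indices.
From now on $\E$ includes this choice, and $\|\cdot\|=(\E\|\cdot\|_2^2)^{1/2}$.
Write $\x=\x^{(k)}$, $\x_t=\x_m^{(k,t)}$, and
\[
\g=\nabla f(\x),\qquad \e_t=\nabla f(\x_t)-\g,\qquad
X=\|\g\|=\sqrt S,\qquad Y=\frac1\tau\sum_{t<\tau}\|\e_t\| .
\]
Suppose that~\eqref{eq:uniform} fails. Since $\kappa\ge1$, this implies
\begin{equation}\label{eq:fail}
X^2>\frac{2(\Delta+\Gamma)}{\alpha K}+V+\frac{\delta^2}2
\qquad\text{and}\qquad \beta<\theta X .
\end{equation}
In particular, $V<X^2$ and $\frac23\delta<\frac{2\sqrt2}3X<0.95X$.

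\step{Local drift.}
Applying the mean value theorem in each coordinate to~\eqref{eq:local} gives
\begin{equation}\label{eq:path}
\x-\x_t=\eta\,C_t\sum_{s<t}\big(D_s\g+D_s\e_s+\eps_s\big),\qquad 0\le t\le\tau,
\end{equation}
where $C_t$ and $D_s$ are random diagonal matrices with diagonal entries in $[1,\kappa]$.
By orthogonality, $\|\sum_{s<t}\eps_s\|\le\sigma_\varepsilon\sqrt t$. Hence
\[
\|\e_t\|\le L\|\x-\x_t\|\le\kappa^2L\alpha(X+Y)+\kappa L\eta\sigma_\varepsilon\sqrt t .
\]
By concavity, $\sum_{t=0}^n\sqrt t\le\int_0^n\!\sqrt t\,dt+\frac12\sqrt n\le\frac23(n+1)\sqrt n$.
Averaging over $t<\tau$ therefore yields
\begin{equation}\label{eq:drift}
Y\le\kappa^2L\alpha(X+Y)+\tfrac23\delta .
\end{equation}
Thus $Y\le\theta^2(X+Y)+0.95X$, which gives $Y\le X$.
Also, $\frac23(\kappa^2-1)\delta\le\frac43\kappa^2L\alpha\beta\le\theta^2X$.
Multiplying~\eqref{eq:drift} by $\kappa^2$, we obtain
\begin{equation}\label{eq:Y}
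\kappa^2Y\le\tfrac23\delta+3\theta^2X .
\end{equation}

\step{One round as one gradient step.}
For $t=\tau$, rewrite~\eqref{eq:path} as $\x-\x_\tau=\alpha\uu+\eta\sum_{t<\tau}\eps_t$, where
\[
\uu=P\g+\bb,\qquad
P=\frac1\tau\sum_{t<\tau}C_\tau D_t,\qquad
\bb=\frac1\tau\sum_{t<\tau}C_\tau D_t\e_t+\frac{C_\tau-I}\tau\sum_{t<\tau}\eps_t .
\]
For every outcome, $P$ is diagonal with diagonal entries in $[1,\kappa^2]$.
By~\eqref{eq:fail} and~\eqref{eq:Y},
\begin{equation}\label{eq:b}
\|\bb\|\le\kappa^2Y+\beta\le\tfrac23\delta+(\theta+3\theta^2)X\le X .
\end{equation}
Let $\bar\uu$ be the average of $\uu$ over the $M$ clients. Then
\[
\x-\bar\w=\alpha\bar\uu+\nn,\qquad
\nn=\frac1M\sum_{m=1}^M\Big(\zz_m+\eta\sum_{t<\tau}\eps_{m,t}\Big).
\]
The summands of $\nn$ are orthogonal, and are centered given the start of the round.
Together with the bounds on $P$ and $\bb$, this gives
\begin{equation}\label{eq:four}
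\E\langle\g,\nn\rangle=0,\qquad
\frac L\alpha\|\nn\|^2\le V,\qquad
\E\langle\g,\bar\uu\rangle\ge X^2-X\|\bb\|,\qquad
\|\bar\uu\|\le\|\uu\|\le2\kappa^2X .
\end{equation}

\step{Descent.}
Smoothness gives $\langle\g,\x-\bar\w\rangle\le f(\x)-f(\bar\w)+\frac L2\|\x-\bar\w\|_2^2$.
Telescoping over the rounds gives $\E[f(\x)-f(\bar\w)]\le(\Delta+\Gamma)/K$.
Take expectations, divide by $\alpha$, and use~\eqref{eq:four}:
\begin{align*}
X^2-X\|\bb\|
&\le\frac{\Delta+\Gamma}{\alpha K}+\frac12\Big(2\kappa^2\sqrt{L\alpha}\,X+\sqrt V\Big)^2\\
&\le\frac{\Delta+\Gamma}{\alpha K}+\frac V2+(2\theta+2\theta^2)X^2 ,
\end{align*}
where the second line uses $\kappa^2\sqrt{L\alpha}\le\theta$ and $\sqrt V<X$.
Now insert the middle bound of~\eqref{eq:b} and use $\frac23\delta X\le\frac49X^2+\frac14\delta^2$. We find
\[
\Big(\frac59-3\theta-5\theta^2\Big)X^2
\le\frac12\left[\frac{2(\Delta+\Gamma)}{\alpha K}+V+\frac{\delta^2}2\right]
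<\frac{X^2}2 ,
\]
by~\eqref{eq:fail}. The coefficient on the left equals $\frac{121}{240}>\frac12$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Take $d=\tau=1$ and clip to $[-\frac12,\frac12]$.
Each client holds two samples with losses $\frac12(x-v\pm s)^2$ and uses batches of size one.
Then $f(x)=\frac12(x-v)^2+\frac12s^2$, and we may take $L=1$, $\sigma_\varepsilon=c_2s$, and $\sigma_k=1$.
Only $t=0$ occurs in $R$, so $R=0$.
With $g=x^{(0)}-v$, we have
\begin{equation}\label{eq:Blimit}
\lim_{M\to\infty}B=\frac{g^2}{\eta K}.
\end{equation}
For $\varphi=\tanh$, we use $J=[-2,2]$, $c_1=1-\tanh^2 2$, and $c_2=1$.
This is valid because each round starts with $|h|<1$ and its step is shorter than $1$.

(a) Take $s=0$, $v=\frac34$, and $x^{(0)}=\frac12$.
Clipping forces $|f'(x^{(k)})|\ge\frac14=|g|$.
Thus $S\ge c_1^2g^2$, and~\eqref{eq:ratio} follows from~\eqref{eq:Blimit}.

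In the other two cases, we take $s=\frac18$ and arrange that $|v|\le\frac12$.
Clipping then moves toward $v$, so $\Gamma=0$.
Given $x^{(k)}=\varphi(h)$, the votes are independent with mean
\[
F(x^{(k)})=\frac12\sum_\pm\varphi\big(h-\eta\varphi'(h)(x^{(k)}-v\pm s)\big),
\]
and their average has variance at most $1/M$.
Suppose that $\varphi$ is $C^1$, $|x^{(0)}|\le\frac12$, and $F(x^{(0)})=x^{(0)}$.
By continuity of $F$ and induction on $k$, each $x^{(k)}$ tends to $x^{(0)}$ in probability as $M\to\infty$.
By boundedness, $S\to c_1^2g^2$.
It therefore suffices to produce such a fixed point with $g\ne0$.

(b) Take $x^{(0)}=\frac14$ and $v=\frac14-g$.
For $g=-s$, monotonicity of $\tanh$ gives $F(x^{(0)})>x^{(0)}$.
For $g=0$, the two arguments of $\tanh$ are positive and symmetric about $\tanh^{-1}\frac14$, so strict concavity gives $F(x^{(0)})<x^{(0)}$.
Hence equality holds for some $g\in(-s,0)$.

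(c) Write $\kappa=c_2$, and take $x^{(0)}=0$, $g=s(\kappa-1)/(\kappa+3)$, and $v=-g$.
Define $\varphi$ on $J=\varphi^{-1}([-\frac34,\frac34])$ as follows.
Set $\varphi(0)=0$, and let $\varphi'$ equal $1$ for $h\le0$, increase linearly to $\kappa$ on $[0,\eta(s-g)]$, and equal $\kappa$ thereafter.
Extend $\varphi$ to an increasing $C^1$ bijection from $\mathbb{R}$ onto $(-1,1)$.
A local step changes $h$ by at most $\eta\kappa\le\frac1{4\kappa}$, so all iterates stay in $J$.
Moreover,
\[
2F(0)=-\eta(s+g)+\frac{1+\kappa}2\,\eta(s-g)=0 .
\]
Finally, $\beta=\kappa(\kappa-1)s$, so $g=\beta/(\kappa(\kappa+3))\ge\beta/10$.
\end{proof}

\end{document}
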